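# Minimax Limits of Covariate Adjustment When Inclusion Probabilities Are Known to a Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Wang, Liu and Zhang traced several debiased covariate-adjusted estimators to a second-order $U$-statistic derived from higher-order influence functions (HOIF). The bias and variance of that statistic depend on the randomization only through inclusion probabilities of order at most four. We ask what any estimator of the treatment-specific mean can achieve when the design is known only to match complete randomization in its inclusion probabilities up to a fixed order $k\ge2$.

Let $p$ be the number of covariates and $n$ the sample size. If $p/n\to\alpha\in(0,1)$, then for every covariate matrix, $U$-statistics of order $\lfloor k/2\rfloor$ are asymptotically optimal among all estimators for a risk averaged over Gaussian outcomes. Under a flatness condition, which Gaussian covariates satisfy, we also find the exact asymptotic minimax risk over outcomes with known bounds on their explained and residual sums of squares. For $k=4$ it is attained by rescaling the correction term of Zhao et al. If instead $p=o(n)$ and leverages are $O(p/n)$, their centered estimator is asymptotically minimax for every $k\ge4$. In that regime, with equal allocation and $p\gg\sqrt n$, the unadjusted estimator is asymptotically minimax for $k=2,3$.

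**Keywords:** Covariate adjustment, Higher-order influence functions, Inclusion probabilities, Minimax lower bounds

## 1 Introduction

In a completely randomized experiment (CRE) with a fixed number of covariates, least squares adjustment within each arm is asymptotically at least as precise as no adjustment (Lin, 2013). When the number of covariates grows, it needs a bias correction (Lei and Ding, 2021; Chang, Middleton and Aronow, 2024; Lu, Yang and Wang, 2023). Zhao, Wang, Liu and Zhang (2024), henceforth ZWLZ, unified these corrections through the HOIF theory of Robins et al. (2008). Their second-order estimator matches oracle linear adjustment when $p=o(n)$, and carries extra variance when $p$ is proportional to $n$. They close by asking for a design-based justification of HOIF and for extensions beyond CRE.

A second-order $U$-statistic is a quadratic polynomial in the assignments. The bias and variance formulas in Theorem 1 of ZWLZ therefore hold for every design under which any four assignments have the same joint law as under CRE. This raises three questions. Can another estimator with the same robustness be more precise? Can four be reduced to three? What is gained by knowing the design to a higher order?

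Earlier work mostly analyzes particular estimators. Lu et al. (2023) give the limiting variance of the second-order estimator in the proportional regime. Wager et al. (2016) study ridge adjustment in that regime under a random-effects model. Song (2025) and Liu, Li, Gu and Liu (2026) develop higher-order corrections for $p=o(n)$, and Chang (2023) treats general designs with fixed $p$. In the minimax theories of Sudijono, Dobriban and Tchetgen Tchetgen (2026) and Kandiros, Harshaw and Sävje (2026), the design is chosen and known. Our lower bounds are closer in spirit to Robins and Ritov (1997), who showed the cost of ignoring the first-order assignment probabilities.

Several ideas in the proofs come from elsewhere. The duality between limited independence and polynomial majorants is due to Bazzi (2009), and O'Donnell and Zhao (2018) combined it with hypercontractivity. We bound a low-degree likelihood ratio through overlaps, as in Kunisky, Wein and Bandeira (2019); Hsieh et al. (2026) derive other consequences of such bounds. Our recursion has the form of a message-passing state evolution (Rangan, Schniter and Fletcher, 2019). Montanari and Wein (2022) linked such recursions to the best polynomial estimators in matrix estimation.

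### Main contributions and organization

1. For $p/n\to\alpha\in(0,1)$ and arbitrary covariates, we prove a lower bound against all estimators, including biased and nonlinear ones. If the design is known to order $2m$ or $2m+1$, the bound is the smallest average variance of a linear $U$-statistic of order $m$. It is attained for the outcome-averaged risk (Theorem 1).
2. For flat covariate matrices, we evaluate the bound and attain it in the worst case with a reweighted HOIF series that uses the known outcome bounds (Theorem 2). Each order of HOIF is thus asymptotically minimax for a specified amount of knowledge about the design.
3. For $p=o(n)$ and leverages $O(p/n)$, order four suffices for oracle precision. With equal allocation and $p\gg\sqrt n$, order three permits no worst-case gain from adjustment (Theorem 3).

Section 2 gives the setup, Section 3 the idea of the lower bound, and Section 4 the results. Section 5 evaluates the constants and Section 6 concludes. Proofs are in the Appendix.

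## 2 Notation and Basic Setup

### Notation

We write $\mathbf 1$ for the vector of ones, $\circ$ for the entrywise product, and $D_x$ for the diagonal matrix with diagonal $x$. For $A\subset[n]$, put $x_A=\prod_{i\in A}x_i$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices; $\|\cdot\|_F$ is the Frobenius norm. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Constants $C$ do not depend on $n$.

The centered covariate matrix has rank $p$. Its hat matrix $H$ is an orthogonal projection with $H\mathbf 1=0$. Let $G$ be $H$ with its diagonal set to zero.

### Basic Setup

Fix the treated proportion $\pi_1=n_1/n\in(0,1)$, and put $\pi_0=1-\pi_1$ and $\kappa=\pi_0/\pi_1$. Assignments $t$ lie in $\Omega=\{t\in\{0,1\}^n:\sum_it_i=n_1\}$. CRE is the uniform law $P_0$ on $\Omega$, with expectation $\mathbb E_0$ and inclusion probabilities $\pi(A)=\mathbb E_0t_A$. The designs that agree with it to order $k$ are

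$$\mathcal D_k=\{P\text{ on }\Omega:\ \mathbb E_Pt_A=\pi(A)\text{ for all }|A|\le k\}.$$

As a computational device we also use independent $\mathrm{Bernoulli}(\pi_1)$ assignments, with expectation $\mathbb E_{\rm B}$. Let $\xi_i=(t_i-\pi_1)/\sqrt{\pi_0\pi_1}$, so that $t_i/\pi_1=1+\sqrt\kappa\,\xi_i$. The monomials $\xi_A$ are orthonormal under $\mathbb E_{\rm B}$. The *level* $F^{[r]}$ of a function $F$ is its component along the monomials with $|A|=r$.

Let $y\in\mathbb R^n$ be the potential outcomes under treatment. The target is $\bar\tau=n^{-1}\sum_iy_i$. An estimator is any measurable function of $H$, $t$ and $t\circ y$. The unadjusted estimator $\hat\tau_{\rm unadj}$ is the treated mean. The centered estimator of ZWLZ is $\hat\tau^\dagger_{\rm adj,2}=\hat\tau_{\rm unadj}-\widehat{\mathbb{IF}}{}^\dagger$, where

$$\widehat{\mathbb{IF}}{}^\dagger=\frac1n\sum_{i\ne j}\Big(\frac{t_i}{\pi_1}-1\Big)H_{ij}\frac{t_j(y_j-\hat\tau_{\rm unadj})}{\pi_1}.$$

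Fix $R^2\in(0,1)$ and let

$$\mathcal Y=\{y:\ \|Hy\|^2\le nR^2,\ \ \|(I-H)(y-\bar\tau\mathbf 1)\|^2\le n(1-R^2)\}.$$

For $M\in(0,\infty]$, the loss is $\ell_M=\min\{n(\hat\tau-\bar\tau)^2,M\}$ and the minimax risk is

$$\mathcal R_k(M)=\inf_{\hat\tau}\ \sup_{y\in\mathcal Y}\ \sup_{P\in\mathcal D_k}\mathbb E_P\,\ell_M .$$

The estimator may depend on $k$ and $R^2$, but not on $P$. We say that $\mathcal R_k$ is *asymptotically at least* $c_n$ if

$$\lim_{M\to\infty}\liminf_{n\to\infty}\{\mathcal R_k(M)-c_n\}\ge0 .$$

*Asymptotically at most* is defined with $\limsup$ and the reverse inequality. We write $\mathcal R_k\simeq c_n$ when both hold. Truncating the loss ensures that lower bounds do not come from rare assignments.

On this scale the unadjusted estimator has worst-case mean squared error $\kappa+o(1)$. Oracle linear adjustment has $\kappa(1-R^2)+o(1)$.

## 3 The Design as a Nuisance Parameter: Statistical Intuition

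Consider $\pi_1=1/2$ and outcomes containing a small multiple of $\xi\circ H\xi$. On treated units this vector equals $H\xi$, so it looks like a linear function of the centered covariates. Unlike such a function, it has a nonzero population mean, about $p/n$. An estimator that extrapolates from the covariates is therefore misled.

Outcomes cannot depend on the assignment. By Bayes' rule, however, the same joint law arises from fixed outcomes and a design tilted by a quadratic polynomial $T$ of the assignments. If the sign of the tilt is random, the likelihood ratio is roughly proportional to $\cosh(\theta T)$. When $T$ is nearly Gaussian, the first nonconstant component of this ratio has degree four. The inclusion probabilities through order three are then almost unchanged.

The same mechanism works at every order. The optimality condition for the best order-$m$ statistic produces a polynomial $T$ of degree $m+1$. A wide prior on the corresponding tilt makes that statistic nearly Bayes, and the tilt first becomes visible at degree $2m+2$.

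This account is informal. The following lemma lets us pass from almost unchanged inclusion probabilities to the exact constraints of $\mathcal D_k$. Write $f^{\le k}$ for the projection of $f$ in $L^2(P_0)$ onto polynomials of degree at most $k$.

**Lemma 1.** *Let $f\ge0$ on $\Omega$ and $V=\sup_{P\in\mathcal D_k}\mathbb E_Pf$. There is a polynomial $q\ge f$ of degree at most $k$ with $\mathbb E_0q=V$. For every $L\ge0$,*

$$\mathbb E_0(Lf)\le V\{1+C\|(L-1)^{\le k}\|_2\},$$

*where $C$ depends only on $k$ and $\pi_1$.*

## 4 The Design as a Nuisance Parameter: Theoretical Results

### 4.1 Optimality of $U$-Statistics for Arbitrary Covariates

Let $p/n\to\alpha\in(0,1)$, and put

$$K=\lambda_1H+\lambda_0(I-H),\qquad \lambda_1=\frac{R^2}{\alpha},\qquad\lambda_0=\frac{1-R^2}{1-\alpha}.$$

A draw from $N(0,K)$ meets both bounds in $\mathcal Y$ with asymptotic equality. Define the outcome-averaged risk

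$$\mathcal A_k(M)=\inf_{\hat\tau}\ \sup_{\|\mu\|\le\log n}\ \mathbb E_{y\sim N(\mu,K)}\ \sup_{P\in\mathcal D_k}\mathbb E_P\,\ell_M .$$

The small shift $\mu$ plays the role of a local alternative.

A *linear $U$-statistic of order $m$* is an estimator $n^{-1}\sum_it_if_i(t)y_i$ in which each $f_i$ has degree at most $m-1$. Let

$$\mathcal V_m=\big\{(t_if_i)_{i\le n}:\ f_i\in\operatorname{span}\{\xi_A:i\notin A,\ 1\le|A|\le m-1\}\big\}.$$

The statistics that are unbiased under Bernoulli sampling are those with error $u^\top y/n$ for some $u\in\sqrt\kappa\,\xi+\mathcal V_m$. Their smallest average variance, multiplied by $n$, is

$$\Phi_m=\min_{u\in\sqrt\kappa\,\xi+\mathcal V_m}n^{-1}\,\mathbb E_{\rm B}\,u^\top Ku .$$

**Theorem 1.** *Let $p/n\to\alpha\in(0,1)$, with no further condition on $H$. Fix $m\ge1$ and $k\in\{2m,2m+1\}$.*

1. *$\mathcal A_k\simeq\Phi_m$. A linear $U$-statistic of order $m$ attains this value, even with $M=\infty$.*
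2. *$\mathcal R_k$ is asymptotically at least $\Phi_m$.*

### 4.2 The Exact Minimax Risk and the HOIF Hierarchy

Put $\omega=\alpha(1-\alpha)$ and $S=G\circ G$.

**Assumption 1 (Flatness).** As $n\to\infty$,

$$\max_i|H_{ii}-\alpha|\to0,\qquad\delta:=\max_{i,j}|G_{ij}|\le n^{-1/2+o(1)},\qquad\|S-\omega\mathbf 1\mathbf 1^\top/n\|\to0 .$$

This holds almost surely for i.i.d. Gaussian covariate vectors with nonsingular covariance (Lemma 6).

Let $\Delta=R^2-\alpha$ and $\chi=\Delta^2+R^2(1-R^2)$. Define

$$\gamma_1=1,\qquad\beta_r=\frac{\Delta}{\chi+\kappa\omega\gamma_r},\qquad\gamma_{r+1}=1-\frac{\Delta^2}{\chi+\kappa\omega\gamma_r}.\tag{1}$$

To construct the estimator, consider the multilinear polynomials

$$W_i(s)=s_i\Big\{1+\sum_{r=1}^{m-1}(-1)^r\beta_{m-1}\cdots\beta_{m-r}\sum_{j_1,\dots,j_r}H_{ij_1}H_{j_1j_2}\cdots H_{j_{r-1}j_r}\prod_{l=1}^r(s_{j_l}-1)\Big\},$$

where $i,j_1,\dots,j_r$ are distinct. At $s=t/\pi_1$, the $r$th term gives a design-based analogue of the HOIF term of order $r+1$. Obtain $w_i(t)$ by replacing each monomial $s_A$ in $W_i$ with $t_A/\pi(A)$. With $\bar w=n^{-1}\sum_iw_i$, set

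$$\hat\tau_m=\hat\tau_{\rm unadj}+1\{|\bar w-1|\le1\}\,\frac1n\sum_iw_i(y_i-\hat\tau_{\rm unadj}).$$

**Theorem 2.** *Let $p/n\to\alpha\in(0,1)$ and let Assumption 1 hold. For fixed $m\ge1$ and $k\in\{2m,2m+1\}$,*

$$\mathcal R_k\simeq\kappa\gamma_m\qquad\text{and}\qquad\mathcal R_k(\infty)\to\kappa\gamma_m .$$

*The estimator $\hat\tau_m$ attains both values.*

If $R^2\ne\alpha$, the map $\gamma_r\mapsto\gamma_{r+1}$ is strictly increasing and $\gamma_2<\gamma_1$. Hence $\gamma_1>\gamma_2>\cdots$. Each additional even order of inclusion probabilities lowers the asymptotic risk, and each additional odd order leaves it unchanged. If $R^2=\alpha$, all the $\gamma_m$ equal one.

**Remark 1 (The second-order estimator).** The proof shows that $\hat\tau_{\rm unadj}-\beta_1\widehat{\mathbb{IF}}{}^\dagger$ also attains $\kappa\gamma_2$. For comparison, evaluate the variance formula in Proposition 3 of ZWLZ under Assumption 1, with both bounds in $\mathcal Y$ attained. Multiplied by $n$, it tends to

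$$\kappa(1-2\Delta+\chi+\kappa\omega)=\kappa\{\gamma_2+(\chi+\kappa\omega)(1-\beta_1)^2\}.\tag{2}$$

Over $\mathcal D_4$, one scalar multiplier therefore captures the whole possible worst-case improvement. Going below $\kappa\gamma_2$ requires knowing the design to order six.

### 4.3 Moderately Many Covariates

**Theorem 3.** *Let $p=o(n)$ and $\max_iH_{ii}=O(p/n)$.*

1. *If $k\ge4$, or if $k\ge2$ and $p=o(\sqrt n)$, then $\mathcal R_k\simeq\kappa(1-R^2)$. The estimator $\hat\tau^\dagger_{\rm adj,2}$ attains this value.*
2. *If $\pi_1=1/2$, $p/\sqrt n\to\infty$ and $k\in\{2,3\}$, then $\mathcal R_k\simeq\kappa=1$. The unadjusted estimator attains this value.*

**Remark 2.** ZWLZ's estimator $\hat\tau_{\rm adj,3}$ is quadratic in $t$ and exactly unbiased under CRE, so it is exactly unbiased throughout $\mathcal D_2$. The obstruction in part 2 is therefore not one that bias correction can remove.

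**Table 1.** Asymptotic minimax risk divided by $\kappa$, under the conditions of Theorems 2 and 3.

| Dimension | $k=2,3$ | $k=4,5$ | $k=2m,\,2m+1$ with $m\ge3$ |
|---|---|---|---|
| $p\ll\sqrt n$ | $1-R^2$ | $1-R^2$ | $1-R^2$ |
| $\sqrt n\ll p\ll n$ | $1$ (for $\pi_1=1/2$) | $1-R^2$ | $1-R^2$ |
| $p/n\to\alpha$ | $1$ | $\gamma_2$ | $\gamma_m$ |

## 5 Numerical Illustration

Table 2 evaluates (1) and (2) for equal allocation. The entries are limits, not simulation results.

**Table 2.** Risk relative to the unadjusted estimator.

| $\alpha$ | $R^2$ | Formula (2) | $k=4$ | $k=6$ | $k=8$ |
|---|---|---|---|---|---|
| 0.1 | 0.9 | 0.220 | 0.220 | 0.146 | 0.139 |
| 0.3 | 0.9 | 0.460 | 0.455 | 0.340 | 0.310 |
| 0.3 | 0.5 | 1.100 | 0.920 | 0.917 | 0.917 |

In the first two rows the second-order estimator is almost minimax over $\mathcal D_4$, while sixth-order information removes a quarter to a third of the remaining risk. In the last row, rescaling turns a loss of precision into a gain, and higher orders add little.

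## 6 Concluding Remarks

In the proportional regime with flat covariates, the reweighted HOIF estimator of order $m$ is asymptotically minimax when inclusion probabilities are known to order $2m$. This gives the order of a HOIF a design-based meaning.

The lower bounds concern guarantees that hold uniformly over $\mathcal D_k$. An analyst who knows that the design is exactly CRE may use every order. Our outcome class bounds sums of squares, whereas ZWLZ bound individual outcomes, and we do not claim the same constants under their condition. Adapting to unknown $R^2$ in Theorem 2, and extending part 2 of Theorem 3 to unequal allocation, are left open.

## Appendix A. Proof of the Lemma in Section 3

The published facts (F1)–(F5) and Lemmas 3–7 are collected in Appendix C.

*Proof of Lemma 1.* The supremum defining $V$ is a feasible, bounded, finite linear program. Its dual minimizes $\mathbb E_0q$ over polynomials $q\ge f$ of degree at most $k$. This gives $q$.

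Hölder's inequality gives $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$. By (F1) and $q\ge0$, it follows that $\|q\|_2\le C\|q\|_1=CV$. Finally,

$$\mathbb E_0(Lf)\le\mathbb E_0(Lq)=V+\mathbb E_0\{q\,(L-1)^{\le k}\},$$

and Cauchy–Schwarz finishes the proof. ∎

## Appendix B. Proofs of the Theorems in Section 4

All lower bounds use joint laws of the following form. Let $K\succeq\lambda I$ with $\lambda>0$, let $z\in\mathbb R^n$ be fixed, and let $d:\Omega\to\mathbb R^n$. Draw independently $t\sim P_0$, $g\sim N(0,K)$ and $\theta_0,\theta_1\sim N(0,\Lambda)$, and put

$$y=g+n^{-1/2}\{\theta_0z+\theta_1d(t)\}.\tag{3}$$

**Lemma 2.** *Fix $t$. Suppose that $u,x\in\mathbb R^n$ satisfy $u_i=-1$ when $t_i=0$, and $(Ku)_i=z_i+d_i+x_i$ when $t_i=1$. Under (3), the law of $\sqrt n\,\bar\tau$ given $(t,t\circ y)$ is Gaussian, with variance at least*

$$n^{-1}\{u^\top Ku-2u^\top(z+d)-\|x\|^2/\lambda\}-2/\Lambda .$$

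*Proof.* Given $t$, the vector $y$ is centered Gaussian with covariance $K_t=K+\Lambda(zz^\top+dd^\top)/n$. The conditional variance is the minimum of $n^{-1}(u+v)^\top K_t(u+v)$ over $v$ supported on the treated units.

Put $a=(u+v)^\top z/n$ and $b=(u+v)^\top d/n$. Since $v^\top Ku=v^\top(z+d+x)$, the objective equals

$$n^{-1}\{u^\top Ku-2u^\top(z+d)+2v^\top x+v^\top Kv\}+(2a+\Lambda a^2)+(2b+\Lambda b^2).$$

Here $2v^\top x+v^\top Kv\ge-\|x\|^2/\lambda$, and each of the last two terms is at least $-1/\Lambda$. ∎

By Anderson's inequality, a Gaussian posterior with variance $\sigma^2$ forces posterior expected loss at least $h_M(\sigma^2)=\mathbb E\min(\sigma^2Z^2,M)$, where $Z\sim N(0,1)$. The function $h_M$ is increasing and 1-Lipschitz. As $M\to\infty$, it tends to the identity uniformly on bounded sets.

### B.1 Proof of Theorem 1

Put $\lambda=\min(\lambda_0,\lambda_1)$ and fix $\eta>0$. The term *regular* is defined in Appendix C.

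**Step 1: a regular near-minimizer.** For $F:\{0,1\}^n\to\mathbb R^n$, let $F_i^+$ be $F_i$ with $t_i$ set to one. The orthogonal projection onto $\mathcal V_m$ under $\mathbb E_{\rm B}$ is

$$\Pi F=t\circ\sum_{r=1}^{m-1}(F^+)^{[r]}.$$

Indeed, $\mathbb E_{\rm B}(t_if_iF_i)=\pi_1\mathbb E_{\rm B}(f_iF_i^+)$ whenever $f_i$ does not involve $t_i$.

Start from $u=\sqrt\kappa\,\xi$ and iterate $u\leftarrow u-\Pi Ku/\|K\|$. Each step applies $I-\Pi K\Pi/\|K\|$ to $\Pi Ku$. On $\mathcal V_m$ this operator has norm at most $1-\lambda/\|K\|$. After a number of steps independent of $n$, we obtain $u\in\sqrt\kappa\,\xi+\mathcal V_m$ with

$$\mathbb E_{\rm B}\|\Pi Ku\|^2\le\eta n,\qquad\Phi_m\le n^{-1}\mathbb E_{\rm B}\,u^\top Ku\le\Phi_m+\eta/\lambda .\tag{4}$$

The last inequality follows from the first by completing the square on $\mathcal V_m$. By Lemma 3, $u$ is regular.

**Step 2: the upper bound.** The squared error of $n^{-1}(\mathbf 1+u)^\top y$ has degree at most $2m$ in $t$. Its expectation is therefore the same throughout $\mathcal D_k$, and the averaged risk is

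$$n^{-1}\mathbb E_0\,u^\top Ku+n^{-1}\mathbb E_0(u^\top\mu)^2 .$$

By Lemma 4, the first term is at most $\Phi_m+\eta/\lambda+o(1)$. For the second, (F3), (F1) and the Efron–Stein inequality give

$$\mathbb E_0(u^\top\mu)^2\le\{(n+1)^2\,\mathbb E_{\rm B}(u^\top\mu)^{16}\}^{1/8}\le Cn^{1/4}\|\mu\|^2\,\mathbb E_{\rm B}\|\nabla u\|^2=O(n^{3/4}\log^2n).$$

Letting $\eta\to0$ slowly proves the upper bound.

**Step 3: the prior.** Decompose $(Ku)^+$ into its mean $z$, its levels $1,\dots,m-1$, and its level $m$, denoted $h$. Then $\|z\|^2\le\mathbb E_{\rm B}\|Ku\|^2/\pi_1=O(n)$.

Put $d=\xi\circ h/\sqrt\kappa$. Since $h_i$ does not involve $t_i$, the map $d$ lies entirely in level $m+1$. It is regular by Lemma 3. On treated units $\xi_i=\sqrt\kappa$, so

$$(Ku)_i=z_i+d_i+(\Pi Ku)_i\qquad\text{when }t_i=1 .$$

Orthogonality of levels gives $\mathbb E_{\rm B}\,u^\top z=\mathbb E_{\rm B}\,u^\top d=0$.

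Let $q_n=n^{-1}\mathbb E_{\rm B}\,d^\top K^{-1}d=O(1)$. Define $\tilde d=d$ when $d^\top K^{-1}d/n\le q_n+1$, and $\tilde d=0$ otherwise. Lemma 4 gives $P_0(\tilde d\ne d)\to0$.

Use the law (3) with $z$ and $\tilde d$. By Lemmas 2 and 4 and by (4), every estimator has Bayes risk at least

$$h_M(\Phi_m)-\eta/\lambda-2/\Lambda-o(1).\tag{5}$$

**Step 4: the tilt vanishes through degree $k$.** Condition on $\theta_0$ and $\theta=|\theta_1|$, and put $\mu=\theta_0z/\sqrt n$. The density of $(t,y-\mu)$ with respect to $P_0\otimes N(0,K)$, at the point $(t,g)$, is

$$L_g(t)=\cosh\Big(\frac{\theta\,\tilde d^\top K^{-1}g}{\sqrt n}\Big)\exp\Big(-\frac{\theta^2\,\tilde d^\top K^{-1}\tilde d}{2n}\Big).$$

Gaussian integration gives $\mathbb E_gL_g(t)=1$ and

$$\mathbb E_g\,L_g(t)L_g(t')=\cosh\{\theta^2\,\tilde d(t)^\top K^{-1}\tilde d(t')/n\}.\tag{6}$$

By the truncation and Cauchy–Schwarz, the right side is bounded uniformly in $n,t,t'$.

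Fix $\rho\in(0,1)$. Given $t\sim P_0$, select each index independently with probability $1-\rho$. Permute the selected entries uniformly to obtain $t'$. The operator $\mathsf Nf(t)=\mathbb E\{f(t')\mid t\}$ is an average of conditional expectations, so it is positive semidefinite. It commutes with permutations, so by (F2) it acts on $U_j$ as a scalar $\nu_j\ge0$.

To find $\nu_j$, take $f=\prod_{l\le j}(t_{2l-1}-t_{2l})$ and a point with $f(t)=1$. In the limit, each of the first $2j$ entries is independently kept with probability $\rho$, and otherwise replaced by a fresh $\mathrm{Bernoulli}(\pi_1)$ variable. Hence $\nu_j\to\rho^j$ for fixed $j$.

The empirical correlation $\hat\rho=\xi(t)^\top\xi(t')/n$ tends to $\rho$ in probability. Given $\hat\rho$, exchangeability makes $(t,t')$ uniform over the pairs in $\Omega^2$ with that correlation. Since $d$ lies in level $m+1$, Lemma 4 yields

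$$\tilde d(t)^\top K^{-1}\tilde d(t')/n=\rho^{m+1}q_n+o_P(1).$$

Combining this with (6),

$$\min_{j\le k}\nu_j\cdot\mathbb E_g\|(L_g-1)^{\le k}\|_2^2\le\mathbb E_g\langle L_g-1,\mathsf N(L_g-1)\rangle=\cosh(\theta^2q_n\rho^{m+1})-1+o(1).$$

Thus $\limsup_n\mathbb E_g\|(L_g-1)^{\le k}\|_2^2\le C\rho^{2m+2-k}$, with $C$ independent of $\rho$. Since $k\le2m+1$, letting $\rho\to0$ gives

$$\mathbb E_g\|(L_g-1)^{\le k}\|_2^2\to0 .\tag{7}$$

**Step 5: conclusion.** Fix $M<\infty$. For any estimator, put $V(y)=\sup_{P\in\mathcal D_k}\mathbb E_P\ell_M\le M$. By Lemma 1 and (7), its Bayes risk given $(\theta_0,\theta)$ is at most $\mathbb E_{y\sim N(\mu,K)}V(y)+o(1)$, uniformly over estimators. Also $\|\mu\|\le\log n$ for large $n$.

Integrating over $(\theta_0,\theta)$ by bounded convergence shows that (5) is a lower bound for $\mathcal A_k(M)+o(1)$. Let $\eta\to0$, $\Lambda\to\infty$ and $M\to\infty$. Since $\Phi_m\le\kappa\operatorname{tr}K/n$ is bounded, this proves part 1.

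For part 2, fix $c\in(0,1)$. If $y\sim N(\mu,K)$, then $cy\in\mathcal Y$ with probability tending to one, uniformly over $\|\mu\|\le\log n$. Applying an estimator to $cy$ and dividing by $c$ gives $c^2\mathcal A_k(M)\le\mathcal R_k(M)+o(1)$. Let $c\uparrow1$. ∎

### B.2 Proof of Theorem 2

**Step 1: the lower bound.** By Theorem 1, it suffices to show $\Phi_m\ge\kappa\gamma_m-o(1)$. Expand a minimizer as $u=\sum_{1\le|A|\le m}\hat u(A)\xi_A$, and put

$$a_r=\sum_{|A|=r}\sum_{i\in A}\hat u_i(A)^2,\qquad b_r=\sum_{|A|=r}\sum_{i\notin A}\hat u_i(A)^2,\qquad e_r=\sum_{|A|=r}\hat u(A)^\top K\hat u(A).$$

The definition of $\mathcal V_m$ gives $\hat u_i(\{i\})=\sqrt\kappa$. It also gives $\hat u_i(A\cup\{i\})=\sqrt\kappa\,\hat u_i(A)$ for nonempty $A$ not containing $i$. Hence $a_1=\kappa n$, $a_{r+1}=\kappa b_r$ and $b_m=0$. All these quantities are $O(n)$.

For $s\ge0$, direct calculation gives

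$$\psi(s):=\Big\{\frac{\alpha}{\lambda_1+s}+\frac{1-\alpha}{\lambda_0+s}\Big\}^{-1}-s=1-\frac{\Delta^2}{\chi+\omega s}.$$

In particular, $\psi(\kappa\gamma_r)=\gamma_{r+1}$.

The matrix $(K+sI)^{-1}$ is a linear combination of $H$ and $I$. By Assumption 1, its principal submatrices of size at most $m$ equal $\{\psi(s)+s\}^{-1}I+o(1)$, uniformly. The Schur complement formula therefore gives, for $|A|\le m$ and every $v$,

$$v^\top(K+sI)v\ge\{\psi(s)+s-o(1)\}\sum_{i\in A}v_i^2 .$$

Summing over $A$ yields $e_r\ge\psi(s)a_r-sb_r-o(n)$. For $r<m$, the choice $s=\kappa\gamma_{m-r}$ gives

$$e_r\ge\gamma_{m-r+1}a_r-\gamma_{m-r}a_{r+1}-o(n).$$

When $|A|=m$, the vector $\hat u(A)$ is supported on $A$, where $K$ has principal submatrix $I+o(1)$. So $e_m\ge\gamma_1a_m-o(n)$. These inequalities telescope to $n\Phi_m\ge\kappa n\gamma_m-o(n)$.

**Step 2: the variance under Bernoulli sampling.** Let $c_0=1$, $c_m=0$, and $c_r=-\sqrt\kappa\,\beta_{m-r}c_{r-1}$ for $0<r<m$. Define

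$$T_r(x)=\sum_{j_1,\dots,j_r\text{ distinct}}x_{j_1}G_{j_1j_2}\cdots G_{j_{r-1}j_r}\,\xi_{j_1}\cdots\xi_{j_r}.$$

The polynomial $\{W(t/\pi_1)-\mathbf 1\}^\top x$ has mean zero. Its level $r$ is

$$T_r(\sqrt\kappa\,c_{r-1}x+c_rGx)-c_rZ_r(x).$$

Here $Z_r(x)$ consists of the terms of $T_r(Gx)$ in which the index $i$ of $(Gx)_{j_1}=\sum_iG_{j_1i}x_i$ equals one of $j_2,\dots,j_r$.

Consider the terms with $i=j_l$. Bound $G_{j_1j_l}^2$ by $\delta^2$ and sum along the path away from $j_l$. The rows of $S$ sum to at most one, so the squared coefficients sum to at most $\delta^2\|x\|^2$. Hence $\mathbb E_{\rm B}Z_r(x)^2\le C\delta^2\|x\|^2$. With Lemma 5, the second moment of the whole polynomial is $O(\|x\|^2)$ for every $x$.

Now let $y\in\mathcal Y$ be centered. Assumption 1 gives $\|G-(H-\alpha I)\|\to0$ and $\mathbf 1^\top Gy=-\sum_i(H_{ii}-\alpha)y_i=o(n)$. By Lemma 5, uniformly in $y$,

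$$\mathbb E_{\rm B}[\{W(t/\pi_1)-\mathbf 1\}^\top y]^2=\sum_{r=1}^m\omega^{r-1}\|\sqrt\kappa\,c_{r-1}y+c_r(H-\alpha I)y\|^2+o(n).$$

The sum is a nonnegative combination of $\|Hy\|^2$ and $\|(I-H)y\|^2$. Since $\chi=(1-\alpha)^2R^2+\alpha^2(1-R^2)$, it is at most $n$ times

$$\sum_{r=1}^m\omega^{r-1}\big(\kappa c_{r-1}^2+2\sqrt\kappa\,\Delta c_{r-1}c_r+\chi c_r^2\big).$$

Backward induction using (1) shows that the terms from $r$ to $m$ add up to $\kappa\omega^{r-1}c_{r-1}^2\gamma_{m-r+1}$. The total is $\kappa\gamma_m$.

**Step 3: transfer to CRE.** Put $\pi'=\pi_1-n^{-1/3}$. Draw $N\sim\mathrm{Bin}(n,\pi')$ conditioned on $N\le n_1$. By Hoeffding's inequality, this event fails with probability at most $e^{-2n^{1/3}}$. Given an independent $t\sim P_0$, let $t'$ indicate a uniform $N$-subset of the treated units. Then $t'$ is a $\mathrm{Bernoulli}(\pi')$ vector conditioned on the same event.

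Computing factorial moments of $N$ gives, for $|A|\le m$,

$$\mathbb E\{t'_A/(\pi')^{|A|}\mid t\}=\{1+O(e^{-n^{1/3}})\}\,t_A/\pi(A).$$

The polynomials $W_i$ have polynomially many bounded terms. So $\mathbb E\{W(t'/\pi')\mid t\}$ and $w(t)$ differ by $o(1)$ in norm, uniformly in $t$.

Step 2 applies at $\pi'$ with the same limit, because $\pi'\to\pi_1$. Write $u=w-\mathbf 1$. Jensen's inequality gives

$$\mathbb E_0(u^\top y)^2\le n\kappa\gamma_m+o(n),\qquad\mathbb E_0(\bar w-1)^2=O(1/n).\tag{8}$$

**Step 4: centering.** The estimator is translation equivariant, so assume $\bar\tau=0$. For $m=1$ it equals $\hat\tau_{\rm unadj}$, and the claim follows. For $m\ge2$,

$$|\hat\tau_m|\le|u^\top y|/n+\min(|\bar w-1|,1)\,|\hat\tau_{\rm unadj}|.$$

Both moments in (8) are constant on $\mathcal D_{2m}$. So is $\mathbb E_P\hat\tau_{\rm unadj}^4$, which is $O(n^{-2})$ by (F1). The second term therefore has second moment at most

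$$\{\mathbb E_P(\bar w-1)^2\cdot\mathbb E_P\hat\tau_{\rm unadj}^4\}^{1/2}=O(n^{-3/2}).$$

Hence $n\,\mathbb E_P\hat\tau_m^2\le\kappa\gamma_m+o(1)$, uniformly in $y$ and $P$. ∎

For Remark 1, note that $\bar w$ is uniformly bounded when $m=2$, so Step 4 works without the indicator. Since $\pi(\{1,2\})=\pi_1^2+O(1/n)$, the resulting estimator differs from $\hat\tau_{\rm unadj}-\beta_1\widehat{\mathbb{IF}}{}^\dagger$ by $O(1/n)$, uniformly on $\Omega\times\mathcal Y$.

### B.3 Proof of Theorem 3

Put $\zeta=\sqrt\kappa\,\xi$ and $\sigma^2=1-R^2$. Exchangeability and $\sum_i\zeta_i=0$ give $\mathbb E_0\zeta_1^2\zeta_2\zeta_3=O(1/n)$ and $\mathbb E_0\zeta_1\zeta_2\zeta_3\zeta_4=O(n^{-2})$. The Gram matrix of the products $\zeta_i\zeta_j$, $i\ne j$, thus has bounded absolute row sums. For every $Q$ with zero diagonal,

$$\mathbb E_0(\zeta^\top Q\zeta)^2\le C\|Q\|_F^2 .\tag{9}$$

**Part 1.** For centered $y\in\mathcal Y$,

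$$n\hat\tau^\dagger_{\rm adj,2}=\zeta^\top(I-G)y-\zeta^\top GD_y\zeta+\hat\tau_{\rm unadj}\,\zeta^\top G(\mathbf 1+\zeta).$$

On $\mathcal D_2$, the first term has second moment at most $n\kappa\sigma^2+o(n)$. The third is $O_P(\sqrt p)$, since $\hat\tau_{\rm unadj}=O_P(n^{-1/2})$ and $\mathbb E_P\|G\zeta\|^2=O(p)$.

For the second term, use $\|HD_y\|_F^2=\sum_iH_{ii}y_i^2=O(p)$. On $\mathcal D_4$ the term is $O_P(\sqrt p)$ by (9). On $\mathcal D_2$ it is bounded in absolute value by

$$\|H\zeta\|\,\|HD_y\zeta\|+C\sum_iH_{ii}|y_i|=O_P(p).$$

In either case of part 1, the last two terms are uniformly $o_P(\sqrt n)$. This proves the upper bound.

For the lower bound, use (3) with $K=\sigma^2I$, $z=\kappa\sigma^2\mathbf 1$ and $d=0$. Then $t$ is independent of $y$, so the design is CRE. Lemma 2 with $u=\zeta$ gives posterior variance at least $\kappa\sigma^2-2/\Lambda$. For $c\in(0,1)$, we have $cy\in\mathcal Y$ with probability tending to one. Conclude by rescaling, as in B.1.

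**Part 2.** Only the lower bound needs proof. Here $\xi=2t-\mathbf 1$. Use (3) with

$$K=\sigma^2I+\frac{nR^2}{p}H,\qquad z=\sigma^2\mathbf 1,\qquad d=\frac{nR^2}{p}\,\xi\circ H\xi .$$

Lemma 2 applies with $u=\xi$ and $x=0$. We have $u^\top z=0$, and $u^\top d=0$ because $H\mathbf 1=0$. By (9),

$$u^\top Ku/n=\sigma^2+R^2\,\xi^\top H\xi/p=1+o_P(1).$$

Every estimator therefore has Bayes risk at least $h_M(1)-2/\Lambda-o(1)$.

Write $g=g_0+g_1$ with independent $g_0\sim N(0,\sigma^2I)$ and $g_1\sim N(0,nR^2H/p)$. Put

$$\epsilon=\theta_1R^2\sqrt n/p,\qquad e=g_0+\epsilon\,\xi\circ H\xi .$$

Since $\|\epsilon\,\xi\circ H\xi\|^2=O_P(n/p)$, again $cy\in\mathcal Y$ with probability tending to one for each $c\in(0,1)$.

Given $(\theta_0,\theta_1,g_1,e)$, the vector $y$ is fixed. The conditional probability of $\xi$ is proportional to $\exp\{-\|e-\epsilon\,\xi\circ H\xi\|^2/(2\sigma^2)\}$, and hence to $\exp(\xi^\top J\xi/2)$, where

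$$J=\sigma^{-2}\{\epsilon(D_eH+HD_e)-\epsilon^2H\}.$$

We claim that $\|J\|\to0$ in probability. The leverage bound gives $\sum_iH_{ii}^2=O(p^2/n)$. Direct calculation and (F1) give, respectively,

$$\mathbb E\|H(D_{g_0}^2-\sigma^2I)H\|_F^2=2\sigma^4\sum_iH_{ii}^2,\qquad\sum_i\mathbb E_0(H\xi)_i^4\le C\sum_iH_{ii}^2 .$$

So $\|D_{g_0}H\|$ and $\max_i|(H\xi)_i|$ are both $O_P\{(p/\sqrt n)^{1/2}\}$. It follows that $\|J\|=O_P\{(\sqrt n/p)^{1/2}\}$, which proves the claim.

Apply Lemma 7 conditionally to $f=\ell_M$. The Bayes risk of any estimator is then at most $\sup_{y:\,cy\in\mathcal Y}\sup_{P\in\mathcal D_3}\mathbb E_P\ell_M+o(1)$. Rescale, and let $c\uparrow1$, $\Lambda\to\infty$ and $M\to\infty$. The case $k=2$ follows because $\mathcal D_3\subset\mathcal D_2$. ∎

## Appendix C. Preparatory Technical Results

We use the following published facts.

* **(F1) Hypercontractivity.** Take independent finitely valued variables whose atoms have probability at least $c$. If $f$ is a sum of functions of at most $D$ of them, then $\|f\|_q\le C(q,D,c)\|f\|_2$ (O'Donnell, 2014, Chapter 10). Under $P_0$, polynomials of degree at most $D$ satisfy $\|f\|_4\le C(D,\pi_1)\|f\|_2$ (Lee and Yau, 1998; Filmus et al., 2018).
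* **(F2) Decomposition under CRE.** $L^2(P_0)$ is an orthogonal sum of inequivalent irreducible representations $U_j$ of the symmetric group. The space $U_j$ is spanned by permuted copies of $\prod_{l\le j}(t_{2l-1}-t_{2l})$. The polynomials of degree at most $k$ form $U_0\oplus\dots\oplus U_k$ (see Filmus et al., 2018).
* **(F3) Types.** If a law on $b$ points has probabilities that are multiples of $1/n$, then $n$ independent draws have exactly that empirical law with probability at least $(n+1)^{-b}$ (Cover and Thomas, 2006, Chapter 11).
* **(F4) Rotations.** If $f$ is $L$-Lipschitz in Frobenius norm on $SO(n-1)$, then under Haar measure $P(|f-\mathbb Ef|>\epsilon)\le2e^{-cn\epsilon^2/L^2}$ for an absolute $c>0$ and large $n$ (Meckes, 2019, Chapter 5).
* **(F5) Log-concavity.** If $\phi$ has density $e^{-\Psi}$ with $\nabla^2\Psi\succeq cI$, then $\operatorname{var}f(\phi)\le c^{-1}\mathbb E\|\nabla f(\phi)\|^2$ (Brascamp and Lieb, 1976).

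For $F:\{0,1\}^n\to\mathbb R^n$, let $\partial_jF=F|_{t_j=1}-F|_{t_j=0}$, and let $\nabla F$ be the matrix with these columns. Write $\|Q\|_{(4)}^4=\operatorname{tr}\{(QQ^\top)^2\}$ for the fourth power of the Schatten 4-norm. A sequence of such maps is *regular* if its degree is bounded, $\mathbb E_{\rm B}F=0$, and $\mathbb E_{\rm B}\|\nabla F\|_{(4)}^4=O(n)$.

The fourth powers of the row norms of $Q$ sum to at most $\|Q\|_{(4)}^4$, and likewise for columns. For regular $F$, (F1) and the Efron–Stein inequality therefore give

$$\sum_i\mathbb E_{\rm B}F_i^4=O(n),\qquad\mathbb E_{\rm B}\|F\|^4=O(n^2).\tag{10}$$

**Lemma 3.** *The map $\xi$ is regular. Regularity is preserved by sums, by multiplication with deterministic matrices of bounded norm, and by taking levels. If $F$ is regular, then so are $\xi\circ F$ and $F^+$ after their means are subtracted.*

*Proof.* The claims about $\xi$, sums and matrices are immediate.

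Resampling each coordinate with probability $1-\rho$, and averaging, multiplies level $r$ by $\rho^r$. By Jensen's inequality, this operation is an $L^4$ contraction for maps into any normed space. On polynomials of bounded degree, Vandermonde inversion writes each level projection as a fixed linear combination of these operations. Since $\nabla(F^{[r]})=(\nabla F)^{[r-1]}$, levels are regular.

Next, $\nabla(\xi\circ F)-D_\xi\nabla F$ is diagonal, with entries bounded by $C(|F_i|+|\partial_iF_i|)$. The claim for $\xi\circ F$ follows from (10).

For $F^+$, we may assume that $F$ lies in one level $r\ge1$. Write $F_i=a_i+\xi_ib_i$, where $a_i$ and $b_i$ do not involve $t_i$. Since $\xi_i^2-1$ is a multiple of $\xi_i$, we have $b=(\xi\circ F)^{[r-1]}$. Moreover,

$$F^+=F+\sqrt\kappa\,b-\xi\circ b .$$

If $r\ge2$, each term is regular by the claims already proved. If $r=1$, then $b$ is deterministic with $\sum_ib_i^4=O(n)$, so $\xi\circ b$ is regular. ∎

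**Lemma 4.** *Let $F$ be regular. Let $F'$ be regular, or deterministic with $\|F'\|^2=O(n)$. Let $(t,t')$ be uniform over the pairs in $\Omega^2$ with $\xi(t)^\top\xi(t')/n=\rho$. Then*

$$\mathbb E\Big|F(t)^\top F'(t')-\sum_r\rho^r\,\mathbb E_{\rm B}\{(F^{[r]})^\top(F')^{[r]}\}\Big|=o(n).$$

*This holds for $\rho=1$, and uniformly over attainable $\rho$ in compact subsets of $(0,1)$.*

*Proof.* First let the pairs $(t_i,t'_i)$ be independent, with $\mathrm{Bernoulli}(\pi_1)$ marginals and correlation $\rho$. Then $Y=F(t)^\top F'(t')$ has the mean displayed in the lemma. By Efron–Stein and (10),

$$\operatorname{var}Y\le C\,\mathbb E\Big\{\|\nabla F\|^2\|F'\|^2+\|\nabla F'\|^2\|F\|^2+\sum_j\|\partial_jF\|^2\|\partial_jF'\|^2\Big\}=O(n^{3/2}).$$

By (F1), $\|Y-\mathbb EY\|_{32}=O(n^{3/4})$.

The law in the lemma is this product law conditioned on the empirical law of the pairs being equal to their common law. By (F3), conditioning increases the $L^{32}$ norm by a factor of at most $(n+1)^{1/8}$. The expectation in the lemma is thus $O(n^{7/8})$. ∎

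**Lemma 5.** *Under Assumption 1, for fixed $r$ and uniformly in $x$,*

$$\mathbb E_{\rm B}T_r(x)^2=\omega^{r-1}\big\{\|x\|^2+1\{r\ge2\}(\mathbf 1^\top x)^2/n\big\}+o(\|x\|^2).$$

*Proof.* The case $r=1$ is immediate. For $r\ge2$, orthonormality gives $\mathbb E_{\rm B}T_r(x)^2=\sum_\sigma I_\sigma(x)$, summed over permutations of $[r]$, where

$$I_\sigma(x)=\sum_{j_1,\dots,j_r\text{ distinct}}x_{j_1}x_{j_{\sigma(1)}}\prod_{l<r}G_{j_lj_{l+1}}G_{j_{\sigma(l)}j_{\sigma(l+1)}} .$$

The rows of $S$ sum to $H_{ii}(1-H_{ii})=\omega+o(1)$, and its entries are at most $\delta^2$. There are four cases.

(a) If $\sigma$ is the identity, sum successively over $j_r,\dots,j_2$. This gives $\{\omega^{r-1}+o(1)\}\|x\|^2$.

(b) If $\sigma$ is the reversal, then $I_\sigma(x)=x^\top(S^{r-1}-E)x$, where $E$ collects the walks with a repeated index. The matrix $E$ is symmetric and entrywise nonnegative, with row sums $O(\delta^2)$. By Assumption 1, $I_\sigma(x)=\omega^{r-1}(\mathbf 1^\top x)^2/n+o(\|x\|^2)$.

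(c) Suppose $\sigma(1)\ne1$ and $\sigma$ is not the reversal. The two paths on $[r]$ have different edge sets, so some edge $\{a,b\}$ occurs exactly once. Fix all indices except $j_a$ and $j_b$. The remaining sum is a bilinear form in $G$, and $\|G\|\le1$. The constraint $j_a\ne j_b$ is automatic, and the other distinctness constraints can be absorbed into the two vectors.

Bound the other $2r-3$ entries of $G$ by $\delta$. Positions $a$ and $b$ contribute Euclidean norms, and the other positions contribute $\ell_1$ norms. Two distinct positions carry $x$, and the rest carry $\mathbf 1$. Since $\sum_i|x_i|\le\sqrt n\|x\|$,

$$|I_\sigma(x)|\le\delta^{2r-3}n^{r-2}\|x\|^2=o(\|x\|^2).$$

(d) Otherwise $\sigma$ fixes $1,\dots,l$ but not $l+1$, for some $1\le l\le r-2$. Fix $j_1,\dots,j_l$. The remaining sum falls under (b) or (c), with $x$ replaced by row $j_l$ of $G$ and with $l$ rows and columns of $G$ set to zero. This keeps $\|G\|\le1$ and changes $S$ by at most $2l\delta$ in norm.

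Row $j_l$ has norm at most one and sum $-H_{j_lj_l}$. The remaining sum is therefore $o(1)$, uniformly. Summing over $j_1,\dots,j_l$ gives $o(\|x\|^2)$. ∎

**Lemma 6.** *Suppose the covariate vectors are i.i.d. Gaussian with nonsingular covariance, and $p/n\to\alpha\in(0,1)$. Then Assumption 1 holds almost surely.*

*Proof.* The matrix $H$ is a fixed projection conjugated by a uniform rotation of $\mathbf 1^\perp$. Its entries are 2-Lipschitz in that rotation, and $\mathbb EH=\frac p{n-1}(I-\mathbf 1\mathbf 1^\top/n)$. By (F4) and Borel–Cantelli, all entries lie within $O(\sqrt{\log n/n})$ of their means almost surely. This gives the first two conditions. Exchangeability and the row sums of $S$ give $\|\mathbb ES-\omega\mathbf 1\mathbf 1^\top/n\|\to0$.

Consider the vectors $x$ with $\|x\|\le1$ and $\max_i|x_i|\le n^{-1/4}$. For each of them, $x^\top(H\circ H)x=\|HD_xH\|_F^2$ is $8n^{-1/4}$-Lipschitz in the rotation. It deviates from its mean by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2n^{3/2}}$, for some $c>0$. These vectors have an $\epsilon$-net of size $e^{O(n)}$, and $\|H\circ H\|\le1$. Together with the concentration of the diagonal, this shows that $x^\top(S-\omega\mathbf 1\mathbf 1^\top/n)x\to0$ uniformly over them, almost surely.

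A general unit vector is the sum of such a vector and a vector $x'$ with $\sum_i|x'_i|\le n^{1/4}$. The entrywise bound gives $\|(S-\omega\mathbf 1\mathbf 1^\top/n)x'\|=O(n^{-1/4}\log n)$. The third condition follows. ∎

The last lemma uses the rounding argument of Krivine (1979) and the Gaussian decomposition of Bauerschmidt and Bodineau (2019).

**Lemma 7.** *Let $\pi_1=1/2$, $n\ge6$ and $0<\eta\le1/48$. For symmetric $J$ with $\|J\|\le\eta$, let $P_J\propto e^{\xi^\top J\xi/2}P_0$. For every $f\ge0$,*

$$\mathbb E_{P_J}f\le\{1+C(\eta+1/n)\}\sup_{P\in\mathcal D_3}\mathbb E_Pf,$$

*with an absolute constant $C$.*

*Proof.* Take the polynomial $q$ from Lemma 1. Both $P_0$ and $P_J$ are invariant under $\xi\mapsto-\xi$, so replacing $q$ by its even part changes neither expectation. By (F2), the even part is $V+\xi^\top Q\xi\ge0$, where $Q$ is symmetric, has zero diagonal, and satisfies $Q\mathbf 1=0$. Put $\Gamma_0=\mathbb E_0\xi\xi^\top$ and $E=\mathbb E_{P_J}\xi\xi^\top-\Gamma_0$. Then

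$$\mathbb E_{P_J}f\le V+\operatorname{tr}(QE).$$

We show that $|\operatorname{tr}(QE)|\le10V\|E\|$ and $\|E\|\le C(\eta+1/n)$.

*The trace bound.* On the whole cube, $\xi^\top Q\xi=4t^\top Qt$. If $t$ has $N\ge n/2$ ones, averaging over its subsets of size $n_1=n/2$ multiplies this form by $n_1(n_1-1)/\{N(N-1)\}\ge1/5$. Together with sign symmetry, this gives $\xi^\top Q\xi\ge-5V$ on $\{-1,1\}^n$.

Let $B$ be symmetric with zero diagonal and $\|B\|\le1/2$. Its $l$th entrywise power has norm at most $\|B\|^l$. The entrywise sine of $\pi B/2$ therefore has norm at most $\sinh(\pi/4)<1$, and adding $I$ gives a correlation matrix. The signs of a Gaussian vector with this correlation matrix have covariance $I+B$. Hence $\operatorname{tr}(QB)\ge-5V$. Since $E$ has zero diagonal, we may take $B=\pm E/(2\|E\|)$.

*The covariance bound.* Adding $2\eta I$ to $J$ does not change $P_J$, so assume $\eta I\preceq J\preceq3\eta I$. Draw $\xi\sim P_J$ and $\phi\mid\xi\sim N(J\xi,J)$. Given $\phi$, the law of $\xi$ is proportional to $e^{\phi^\top\xi}P_0$. Denote its mean by $b(\phi)$ and its covariance by $\Gamma(\phi)=\nabla b(\phi)$.

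Fix $i\ne j$ and let $p_{ab}=P(t_i=a,t_j=b\mid\phi)$. Apply Newton's inequality to the elementary symmetric polynomials of the $n-2$ weights $e^{2\phi_l}$, $l\ne i,j$. It gives $p_{11}p_{00}\le(1-2/n)^2p_{10}p_{01}$. In particular $t_i$ and $t_j$ are negatively correlated, so $p_{10}p_{01}\ge\Gamma_{ii}\Gamma_{jj}/16$. Therefore

$$-\Gamma_{ij}=4(p_{10}p_{01}-p_{11}p_{00})\ge\frac{n-1}{n^2}\,\Gamma_{ii}\Gamma_{jj}.\tag{11}$$

The rows of $\Gamma$ sum to zero and $\Gamma_{ii}=1-b_i^2\le1$, so $\|\Gamma\|\le2$.

The negative log density of $\phi$ has Hessian $J^{-1}-\Gamma\succeq(6\eta)^{-1}I$. By (F5), $\operatorname{cov}(b)\preceq24\eta I$, and by symmetry $\mathbb Eb=0$. Thus $\mathbb E\,\Gamma_{ii}\Gamma_{jj}\ge1-48\eta$. With $\eta'=48\eta+2/n$, inequality (11) gives $-\mathbb E\Gamma_{ij}\ge(1-\eta')/(n-1)$.

The off-diagonal entries of $\Gamma_0$ equal $-1/(n-1)$. So $\mathbb E\Gamma-(1-\eta')\Gamma_0$ has nonpositive off-diagonal entries, zero row sums, and diagonal entries at most $\eta'$. Its norm is at most $2\eta'$. Since $E=\mathbb E\Gamma+\operatorname{cov}(b)-\Gamma_0$, we conclude that $\|E\|\le24\eta+4\eta'$. ∎
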